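# Beyond layer width: how connectivity and weight sharing make gradients explode and vanish

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling the initial weights of a deep ReLU network fixes the mean size of its gradients, but not their fluctuations. For fully connected networks, Hanin showed that the fluctuations are governed by the sum of the reciprocal layer widths. We determine what replaces this sum in sparse, local and convolutional architectures.

For every feedforward graph with independent symmetric weights, we give one explicit parameter that tends to zero exactly when all gradient norms concentrate. When it diverges, some gradient is negligible compared with its mean, with high probability. The parameter replaces each width by an effective number of neighbors, a notion from decentralized learning. A locally connected network of depth $L$ needs fan-in $\gg\sqrt L$ in one dimension, $\gg\log L$ in two, and only $\gg 1$ in three.

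Weight sharing changes the answer. The effective width of a convolutional network is its number of channels, up to universal constants, whatever the kernel. Two networks with the same wiring and the same weight variances can therefore have exponentially different depth limits.

## 1 Introduction

Gradient-based training needs gradients of comparable sizes at initialization. Standard initializations control the *expected* squared gradient. In a deep network, however, this expectation can come from rare, huge values while the typical gradient is almost zero. Hanin (2018) asked which architectures have this problem, and answered the question for fully connected ReLU networks: the normalized second moment of the squared gradient is exponential in $\sum_l 1/n_l$, where $n_l$ are the layer widths. Those networks should be wider than they are deep.

Most architectures are not fully connected, and for them it is unclear what "width" should mean.

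*Sparse connectivity.* A layer with $n$ neurons of fan-in $k$ has two obvious widths, $n$ and $k$. Neither is correct in general. We show that a wide one-dimensional local network fails at depth of order $k^2$, whereas a butterfly network with the same large fan-in reaches depth of order $n$.

*Weight sharing.* A convolutional layer offers a third candidate, its number of channels. Infinite-channel limits cannot decide between the candidates, because they remove the fluctuations in question.

*Spectral gap.* Sparse masks are often chosen to be good expanders. We show that a large gap is helpful but unnecessary, and that masks with equal gaps can behave in opposite ways.

Our starting point is the analysis of decentralized SGD by Vogels, Hendrikx and Jaggi (2023). There, workers alternate between independent multiplicative noise and averaging over a graph. The noise is reduced by an *effective number of neighbors*, which is read off the diagonal of a neighborhood matrix and can be large even if the graph mixes slowly. Squared derivatives in a ReLU network follow the same dynamics: neurons act as workers, weight variances as gossip weights, and depth as time.

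- We define a parameter $\beta$ for any feedforward architecture and compute it for standard sparse masks (Section 3).
- We prove that $\beta\to0$ is necessary and sufficient for stable gradients, and that gradients collapse when $\beta\to\infty$ (Section 4). No regularity or mixing assumption is made on the graph.
- We prove that the corresponding parameter for a convolutional network with $C$ channels is $L/C$ (Section 5).

## 2 Related work

**Fully connected networks.** Sussillo and Abbott (2014) modeled the log gradient norm as a random walk. Hanin (2018) and Hanin and Rolnick (2018) identified the role of $\sum_l1/n_l$, and Hanin and Nica (2020) proved a log-normal limit. The sign-symmetry argument in Lemma 4 comes from this line of work. Li, Nica and Roy (2021) and Littwin, Galanti and Wolf (2021) study residual and densely connected networks built from fully connected layers.

**Sparse and convolutional networks.** Prabhu, Varma and Namboodiri (2018) and Hoang et al. (2023) use expansion to design or assess masks. Price and Tanner (2019) bound expected trajectory lengths in sparse networks. Xiao et al. (2018) and Novak et al. (2019) analyze convolutional networks with infinitely many channels. To our knowledge, no two-sided finite-width criterion was known for general masks or for convolutional ReLU networks.

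**Decentralized learning.** From Vogels et al. (2023) we take the effective number of neighbors and the use of a Lyapunov function in which independent noise is charged only to the diagonal of a neighborhood matrix. Proposition 1 translates their rate equation. Our collapse results and the treatment of shared weights require other arguments.

**Directed polymers.** With independent Gaussian weights, the squared gradient norm is a polymer partition function. Several of our tools are standard for that model:

- second moments expressed through two walks (Bolthausen, 1989), for which Theorem 5(i) is a form of Khasminskii's lemma;
- size-biasing along a path (Birkner, 2004);
- changes of measure by a linear statistic (Lacoin, 2010; see also Arias-Castro et al., 2008).

The scales $\sqrt L$ and $\log L$ are familiar for lattice polymers (Alberts, Khanin and Quastel, 2014; Caravenna, Sun and Zygouras, 2017). Cosco, Seroussi and Zeitouni (2021) show that lattice intuition can fail on general infinite graphs. We avoid geometric assumptions by starting the walk at the worst neuron.

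## 3 Measuring width in sparse networks

Throughout, $c$ and $K$ denote positive universal constants that may change between occurrences.

### 3.1 A toy problem: one Gaussian mask, repeated

Take $L$ layers of width $n$. The weight from neuron $j$ to neuron $i$ of the next layer is $\mathcal N(0,2W_{ij})$, where $W$ is symmetric, doubly stochastic and vertex-transitive. Biases are centered Gaussians, and all parameters are independent.

Let $x_l(i)$ be the squared derivative of neuron $i$ in layer $l$ with respect to a fixed input coordinate. Given the earlier layers, the derivative of a pre-activation is Gaussian. The ReLU gate is a fair coin independent of its square (see Lemma 4). Hence

$$x_l=\operatorname{diag}(\xi_l)\,Wx_{l-1},$$

where the $\xi_l(i)$ are i.i.d. with mean $1$ and second moment $6$. The squared gradient norm $Z_L=\sum_i x_l(i)$ has mean $1$.

For a decay parameter $\gamma\in(0,1)$, the effective number of neighbors of Vogels et al. is given by

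$$\frac1{n_W(\gamma)}=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}(W^{2t})_{ii}.$$

**Proposition 1.** We have $\limsup_L(\mathbb EZ_L^2)^{1/L}=1+r$, where $r$ is the unique positive solution of
$$r=\frac{5}{n_W\big(1/(1+r)\big)}.$$

*Proof.* Unrolling the recursion gives $\mathbb EZ_L^2=\mathbb E\prod_{t=1}^L(1+5\cdot\mathbf 1\{S_t=S'_t\})$, for two independent $W$-walks with a common start. Expanding the product and using the Markov property,

$$\sum_{L\ge0}\gamma^L\,\mathbb EZ_L^2=\frac1{1-\gamma}\sum_{j\ge0}(5U(\gamma))^j,\qquad U(\gamma)=\sum_{t\ge1}\gamma^t(W^{2t})_{ii}=\frac{\gamma}{(1-\gamma)n_W(\gamma)}.$$

Since $(W^{2t})_{ii}\ge1/n$, the function $U$ increases continuously from $0$ to $\infty$. The radius of convergence therefore solves $5U(\gamma)=1$. Substitute $\gamma=1/(1+r)$. ∎

A dense mask gives the known rate $r=5/n$. The proposition needs symmetry, and a large second moment alone says little about typical gradients. The following definition lets us remove both limitations.

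### 3.2 The effective width

An *architecture* is a finite directed acyclic graph with a number $W_{vu}>0$ on each edge $u\to v$. Its vertices are neurons, its sources are inputs, and its sinks are outputs. Set $\mu_u=1$ at outputs. At other neurons, set

$$\mu_u=\sum_vW_{vu}\mu_v,\qquad P(u,v)=\frac{W_{vu}\mu_v}{\mu_u}.$$

The kernel $P$ defines a random walk that stops at an output. Let $p_u(v)$ be the probability that the walk from $u$ later visits $v$, with $p_u(u)=0$.

**Definition 2.** The *neighborhood matrix* and the *fluctuation parameter* of the architecture are

$$M_{uu'}=\sum_vp_u(v)p_{u'}(v),\qquad \beta=\max_uM_{uu}.$$

Thus $M_{uu}$ is the expected number of later neurons shared by two independent walks from $u$. In a layered network,

$$M_{uu}=\sum_{l\text{ after }u}\frac1{n_u(l)},\qquad n_u(l)=\Big(\sum_{v\text{ in layer }l}p_u(v)^2\Big)^{-1}.$$

We call $n_u(l)$ the *effective width* of layer $l$ seen from $u$. Fully connected networks have $\beta=\sum_{l=1}^L1/n_l$. In the toy problem, $M$ equals $\sum_{t=1}^LW^{2t}$ on the input layer. Up to normalization, this is the matrix of Vogels et al., with a cutoff in place of their geometric decay.

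### 3.3 Links with other graph quantities

Consider $L$ layers of width $n$, with fan-in and fan-out $k$, and $W_{vu}=1/k$ on every edge.

**The best possible mask.** After $t$ steps, the walk can occupy at most $\min(k^t,n)$ neurons. Cauchy–Schwarz gives

$$\beta\ge\sum_{t=1}^L\frac1{\min(k^t,n)}\ge\max\Big(\frac1k,\frac Ln\Big).$$

The first inequality is an equality for the butterfly, where $n$ is a power of $k\ge2$ and successive layers cyclically resample the base-$k$ digits of the neuron index. It has $\beta\le 2/k+L/n$.

**Bounding by spectral gap.** Suppose one symmetric mask is repeated, and all its eigenvalues but one have modulus at most $1-\alpha$. Then $(W^{2t})_{ii}\le1/n+(1-\alpha)^{2t-2}/k$, so

$$\beta\le \frac Ln+\frac1{\alpha k}.$$

**Bounding by dimension.** In a *locally connected* network, each layer is $\mathbb Z_m^d\times\{1,\dots,C\}$. A neuron reads all channels in a centered box of odd side $s$, with $3\le s\le m$. Thus $n=Cm^d$ and $k=Cs^d$.

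**Lemma 3.** For locally connected networks, with constants depending only on $d$,
$$\beta\asymp\frac Ln+\frac1k\sum_{t=1}^Lt^{-d/2}.$$

*Proof.* Let $u_t$ be the squared $\ell_2$ norm of the $t$-step distribution of the box walk on $\mathbb Z_m$. Then $\beta=C^{-1}\sum_{t\le L}u_t^d$, so it suffices to show $u_t\asymp1/m+1/(s\sqrt t)$.

By Chebyshev's inequality, half of the mass lies on at most $3s\sqrt t$ points. All of it lies on $m$ points. Cauchy–Schwarz gives the lower bound.

The eigenvalues of the walk are $\lambda(2\pi j/m)$, where $\lambda(\theta)=\sin(s\theta/2)/(s\sin(\theta/2))$ for $|\theta|\le\pi$. If $s|\theta|\le2\pi$, the inequality $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$ gives $0\le\lambda\le1-cs^2\theta^2$. Otherwise $|\lambda|\le\pi/(s|\theta|)\le1/2$. In both cases $\lambda^2\le(1+cs^2\theta^2)^{-1}$. Therefore

$$u_t=\frac1m\sum_j\lambda(2\pi j/m)^{2t}\le\frac1m+\frac1\pi\int_0^\infty\frac{d\theta}{1+cts^2\theta^2}\le\frac1m+\frac K{s\sqrt t}.\qquad∎$$

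## 4 Gradient analysis

### 4.1 Notation and definitions

Number the neurons in topological order, inputs first, and fix any input values. Every other neuron computes

$$z_v=b_v+\sum_{u\to v}w_{vu}h_u,\qquad h_v=\max(z_v,0).$$

**Assumption A.** The weights and biases are independent and symmetric about zero. The biases have no atoms. For some $\kappa\ge3$, the weights satisfy $\mathbb Ew_{vu}^2=2W_{vu}$ and $\mathbb Ew_{vu}^4\le\kappa(\mathbb Ew_{vu}^2)^2$.

We call $\zeta=2\kappa$ the noise level. Gaussian weights have $\zeta=6$. The normalized squared gradient at a neuron $o$ is

$$Z_o=\frac1{\mu_o}\sum_{v\text{ output}}\Big(\frac{\partial h_v}{\partial h_o}\Big)^2.$$

We will see that $\mathbb EZ_o=1$. A sequence of networks is *stable* if $\max_o\mathbb E|Z_o-1|\to0$. The gradient at $o$ *collapses* if $\mathbb E\min(Z_o,1)\to0$.

Collapse means both vanishing and exploding. If $\mathbb E\min(Z_o,1)=\eta$, then

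$$\mathbb P(Z_o>\sqrt\eta)\le\sqrt\eta,\qquad \mathbb E\big[Z_o\mathbf 1\{Z_o>1/\sqrt\eta\}\big]\ge1-\sqrt\eta.$$

Fix $o$, and write

$$\delta_v=\frac{\partial h_v}{\partial h_o},\qquad x_v=\frac{\mu_v}{\mu_o}\delta_v^2,\qquad y_v=\sum_{u\to v}x_uP(u,v),\qquad \varepsilon_v=\operatorname{sign}z_v.$$

Let $\mathcal F_v$ be generated by the parameters of the neurons up to $v$.

**Lemma 4.** For every non-input neuron $v>o$, the sign $\varepsilon_v$ is uniform and independent of $\mathcal F_{v-1}$, and

$$\mathbb E[x_v\mid\mathcal F_{v-1},\varepsilon_v]=(1+\varepsilon_v)y_v,\qquad \mathbb E[x_v^2\mid\mathcal F_{v-1}]\le\zeta y_v^2.$$

*Proof.* Condition on $\mathcal F_{v-1}$. Almost surely $z_v\neq0$, and $\delta_v=\mathbf 1\{z_v>0\}G$ with $G=\sum_uw_{vu}\delta_u$. Negating all parameters of $v$ preserves their law, flips $\varepsilon_v$, and fixes $G^2$. So $\varepsilon_v$ is uniform and independent of $G^2$. Finally, $\mathbb EG^2=2\sum_uW_{vu}\delta_u^2$ and $\mathbb EG^4\le\kappa(\mathbb EG^2)^2$. ∎

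### 4.2 General result

**Theorem 5.** Consider any architecture and any input, under Assumption A.

1. If $(\zeta-1)\beta<1$, then every neuron $o$ satisfies
$$\operatorname{Var}Z_o\le\frac{(\zeta-1)M_{oo}}{1-(\zeta-1)\beta}.\tag{i}$$
2. If $M_{oo}=\beta$, then
$$\mathbb EZ_o^2\ge2^\beta,\qquad \mathbb E|Z_o-1|\ge c\min(1,\sqrt\beta).\tag{ii}$$
3. If $M_{oo}=\beta\ge3$, then
$$\mathbb E\min(Z_o,1)\le12\sqrt{\frac{\log\beta}{\beta}}.\tag{iii}$$

*Proof.* Write $Z=Z_o$ and $p=p_o$.

**1 - Lyapunov function.** For $v>o$, let $D_v=x_v-y_v$, which is zero if $v$ is an input. By Lemma 4, these are martingale differences with conditional variance at most $(\zeta-1)y_v^2$. Unrolling $x_v=y_v+D_v$ gives

$$x_v=p(v)+\sum_{o<u<v}D_up_u(v)+D_v.$$

Every walk ends at exactly one output, so $Z=1+\sum_{u>o}D_u$. In particular $\mathbb EZ=1$.

For $v\ge o$ and $v'>v$, define

$$T_v=1+\sum_{o<u\le v}D_u,\qquad m_v(v')=p(v')+\sum_{o<u\le v}D_up_u(v'),$$

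and

$$\mathcal L_v=T_v^2+\omega\sum_{v'>v}m_v(v')^2,\qquad \omega=\frac{\zeta-1}{1-(\zeta-1)\beta}.$$

At the end of a layer in a layered network, this equals $(\mathbf 1^\top x)^2+\omega\,x^\top Mx$, with $x$ restricted to that layer.

**2 - Descent and noise terms.** Passing from $v-1$ to $v$ removes the term $\omega\, m_{v-1}(v)^2=\omega y_v^2$. The noise $D_v$ is centered, so it enters only through the diagonal of $M$:

$$\mathbb E[\mathcal L_v\mid\mathcal F_{v-1}]=\mathcal L_{v-1}-\omega y_v^2+(1+\omega M_{vv})\,\mathbb E[D_v^2\mid\mathcal F_{v-1}]\le\mathcal L_{v-1}.$$

The inequality uses $\omega=(\zeta-1)(1+\omega\beta)$. The function starts at $1+\omega M_{oo}$ and ends at $Z^2$, which proves (i).

**3 - Keeping only the gates.** From now on $M_{oo}=\beta$. Let $\varepsilon$ collect the signs of the non-input neurons after $o$. They are i.i.d., and those after $v$ are independent of $\mathcal F_v$. By Lemma 4, $\bar x_v=\mathbb E[x_v\mid\varepsilon]$ satisfies

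$$\bar x_v=(1+\varepsilon_v)\sum_u\bar x_uP(u,v).$$

Let $S$ be the set of neurons visited after $o$ by an independent walk. Then

$$\bar Z:=\mathbb E[Z\mid\varepsilon]=\mathbb E_S\prod_{v\in S}(1+\varepsilon_v).$$

By conditional Jensen, it suffices to prove (ii) and (iii) for $\bar Z$.

The measure $\mathbb Q=\bar Z\cdot\mathbb P$ on signs is obtained by drawing $S$ and uniform signs, and then forcing the signs on $S$ to be $+1$. We compare $\mathbb P$ and $\mathbb Q$ using

$$Y=\sum_vp(v)\varepsilon_v,\qquad \mathbb EY^2=\beta.$$

**4 - Collisions from the worst neuron.** Let $S'$ be an independent copy of $S$, and put

$$N=|S\cap S'|,\qquad R=\mathbb E[N\mid S]=\sum_{v\in S}p(v).$$

Both have mean $\beta$. Hence $\mathbb E\bar Z^2=\mathbb E2^N\ge2^\beta$.

After a shared neuron $v$, the walks continue independently, and share $M_{vv}\le\beta$ further neurons on average. This gives

$$\mathbb ER^2\le\mathbb EN^2=\beta+2\sum_vp(v)^2M_{vv}\le\beta+2\beta^2.\tag{1}$$

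Restarting at the $j$-th shared neuron also gives $\beta=\mathbb EN\le j+\beta\,\mathbb P(N\ge j)$. Therefore $\mathbb P(N<j)\le j/\beta$. On the event $R\le r$, Markov's inequality gives $\mathbb P(N<\lceil2r\rceil\mid S)\ge1/2$. Consequently, for every $r>0$,

$$\mathbb P(R\le r)\le\frac{2(2r+1)}\beta.\tag{2}$$

**5 - Large $\beta$.** Let $t=\sqrt{\beta\log\beta}$. Hoeffding's inequality gives $\mathbb P(Y>t)\le\beta^{-1/2}$. Under $\mathbb Q$ and given $S$, we have $Y=R+\sum_{v\notin S}p(v)\varepsilon_v$ with uniform signs in the sum. So $\mathbb Q(Y\le t)\le\mathbb P(R\le2t)+\beta^{-1/2}$. By (2),

$$\mathbb E\min(\bar Z,1)\le\mathbb P(Y>t)+\mathbb Q(Y\le t)\le\frac2{\sqrt\beta}+\frac{8t+2}\beta\le12\sqrt{\frac{\log\beta}\beta}.$$

This proves (iii).

**6 - Small and intermediate $\beta$.** Suppose $\beta\le1/10$. Steps 1 and 2 apply to $\bar x$ with $\zeta=2$, so $\operatorname{Var}\bar Z\le\beta/(1-\beta)$. Since $\mathbb E[\bar Z\varepsilon_v]=p(v)$,

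$$\mathbb E(\bar Z-1-Y)^2=\operatorname{Var}\bar Z-\beta\le\beta/9.$$

Also $\mathbb EY^4\le3\beta^2$, so Hölder's inequality gives $\mathbb E|Y|\ge\sqrt{\beta/3}$. Thus $\mathbb E|\bar Z-1|\ge\sqrt\beta/5$.

Now suppose $\beta>1/10$. Forcing the signs on $S$ increases $Y$ by $\Delta=\sum_{v\in S}p(v)(1-\varepsilon_v)\in[0,2R]$. We have $\mathbb E\Delta=\beta$, and $\mathbb E\Delta^2\le48\beta^2$ by (1). The Paley–Zygmund and Chebyshev inequalities give

$$\mathbb P\big(\Delta\ge\beta/2,\ |Y|\le20\sqrt\beta\big)\ge\frac1{192}-\frac1{400}\ge\frac1{400}.$$

Let $f(Y)$ be $Y/\sqrt\beta$ clipped to $[-21,21]$. The difference $f(Y+\Delta)-f(Y)$ is nonnegative, and is at least $1/7$ on this event. Hence

$$21\,\mathbb E|\bar Z-1|\ge\mathbb E_{\mathbb Q}f(Y)-\mathbb Ef(Y)\ge\frac1{2800}.$$

This completes (ii). ∎

### 4.3 Main corollaries

**Corollary 6 (Stability criterion).** Under Assumption A,
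$$c\min(1,\sqrt\beta)\le\max_o\mathbb E|Z_o-1|\le3\sqrt{\zeta\beta}.$$
For bounded $\zeta$, a sequence of architectures is stable if and only if $\beta\to0$.

*Proof.* The lower bound is (ii). For the upper bound, use (i) when $(\zeta-1)\beta\le1/2$, and $\mathbb E|Z_o-1|\le2$ otherwise. ∎

Combining this with Section 3.3 gives the following.

**Corollary 7 (Depth limits).** For bounded $\zeta$, each family below is stable exactly when the listed quantity tends to zero.

| Architecture | Order of $\beta$ |
|---|---|
| Fully connected | $L/n$ |
| Butterfly, or expander with gap bounded below | $L/n+1/k$ |
| Locally connected, fixed $d\ge3$ | $L/n+1/k$ |
| Locally connected, $d=2$ | $L/n+\log(1+L)/k$ |
| Locally connected, $d=1$ | $L/n+\sqrt L/k$ |

In the fully connected, butterfly and local families, every input attains $\beta$. If $\beta\to\infty$, the gradient therefore collapses at each input.

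**Comparison with existing work.** The first row recovers the known depth-to-width condition. The other rows show that the number of neurons and the fan-in do not determine stability.

The spectral gap does not settle the matter either. Compare a one-dimensional network with $9C$ channels and a three-dimensional network with $C$ channels, both with $s=3$ and $m=L$. Let $C\to\infty$ and $L/C^2\to\infty$. The networks have the same fan-in and the same gap, and both are much wider than deep. The first collapses and the second is stable.

**Intermediate values.** The fully connected bound $\mathbb EZ_o^2\le e^{K\beta}$ does not extend to all graphs, so a restriction on $\beta$ in (i) is necessary. A binary tree with equal-variance Gaussian weights has $\beta<1$. Its two walks coincide throughout with probability $2^{-L}$, so at the root $\mathbb EZ_o^2=\mathbb E6^N\ge3^L$.

## 5 Weight sharing in convolutional networks

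The analysis above relies on different neurons producing independent noise. In a convolutional network, all pixels use the same filters. We show that averaging over pixels then reduces the noise by at most a constant factor in a typical layer.

Let $\Omega$ be a finite set of pixels. Layer $l$ has a finite set of *taps*: permutations $\pi_{lj}$ of $\Omega$, with weights $a_{lj}\ge0$ summing to one. This covers circular convolutions of any dimension, shape and dilation, as well as group convolutions. With $C$ channels, the layer computes

$$z_l(y,i)=\sigma b_{li}+\sum_j\sqrt{\frac{2a_{lj}}C}\sum_{i'=1}^Cg_{liji'}\,h_{l-1}(\pi_{lj}y,i'),\qquad h_l=\max(z_l,0).$$

Here $\sigma>0$, and all $b$ and $g$ are independent standard Gaussians.

Fix an input $h_0$ and a unit direction $\delta_0$ in $\mathbb R^{\Omega\times C}$. Let $\delta_l$ be the derivative of $h_l$ in that direction, and put

$$Z_l=\|\delta_l\|^2,\qquad B=|\Omega|+\frac{2\|h_0\|^2}{C\sigma^2}.$$

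**Theorem 8.** For all taps, inputs and directions, $\mathbb EZ_L=1$ and the following hold.

1. At every depth,
$$\mathbb EZ_L^2\le(1+5/C)^L.\tag{a}$$
2. If $L\ge\max(2,\log B)$, then
$$\log\mathbb EZ_L^2\ge\mathbb E[Z_L\log Z_L]\ge\frac{cL}C,\qquad \mathbb E\min(Z_L,1)\le\frac K{\log(2+L/C)}.\tag{b}$$
3. For every $L\ge1$ and $\eta\in(0,1)$,
$$\mathbb E\min(Z_L,1)\le\eta+2\exp\Big(-\frac{cL}{C+\log(BL/\eta)}\Big).\tag{c}$$

The kernel appears nowhere in these bounds, and the image enters only through $\log B$. The mechanism is that ReLU activations are nonnegative. A filter whose entries have a positive sum therefore tends to open its gate at all pixels together.

*Proof.*

**1 - One layer.** Let $\mathcal F_l$ be generated by the first $l$ layers. The operator $(W_lf)(y)=\sum_ja_{lj}f(\pi_{lj}y)$ preserves sums. Define

$$x_l(y)=\sum_i\delta_l(y,i)^2,\qquad A_l(y)=\frac2C\sum_ih_l(y,i)^2,$$
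$$X_l=W_lx_{l-1},\qquad e_l=\sigma^2+W_lA_{l-1}.$$

Given $\mathcal F_{l-1}$, the pre-activation $z_l(y,i)$ and its derivative are centered Gaussians with variances $e_l(y)$ and $2X_l(y)/C$. Denote their standardized versions by $\hat z_{yi}$ and $\hat u_{yi}$, taking $\hat u_{yi}=\hat z_{yi}$ if $X_l(y)=0$. These fields are jointly Gaussian over pixels and i.i.d. over channels. Set

$$\xi_l(y)=\frac2C\sum_i\mathbf 1\{\hat z_{yi}>0\}\hat u_{yi}^2,\qquad \nu_l(y)=\frac{\sqrt2}C\sum_i\max(\hat z_{yi},0).$$

Then $x_l=\xi_lX_l$ and $\mathbb E[A_l\mid\mathcal F_{l-1}]=e_l$.

On $\{Z_{l-1}>0\}$, the vector $q_l=X_l/Z_{l-1}$ is a probability distribution on pixels. The ratio $R_l=Z_l/Z_{l-1}$ is conditionally an average of $C$ independent copies of

$$\Xi=\sum_yq_l(y)\,2\cdot\mathbf 1\{\hat z_y>0\}\hat u_y^2.$$

Sign symmetry and Jensen's inequality give the conditional moments $\mathbb E\Xi=1$, $\mathbb E\Xi^2\le6$ and $\mathbb E\Xi^3\le60$. So $Z_l$ is a martingale, and (a) follows. Write $V_l\le5$ for the conditional variance of $\Xi$.

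**2 - A direction shared by all pixels.** Fix $l\ge2$ and a channel $i$, and condition on $\mathcal F_{l-1}$. Consider the standard Gaussian

$$Y=\frac1{\sqrt2}\Big(b_{li}+\sum_{j,i'}\sqrt{a_{lj}/C}\;g_{liji'}\Big).$$

Its correlation with $\hat z_y$ is

$$\rho_y=\frac{\sigma+W_l(\nu_{l-1}\sqrt{e_{l-1}})(y)}{\sqrt{2e_l(y)}}\in(0,1].\tag{3}$$

Write $\langle\cdot\rangle$ for averages over $y\sim q_l$, and let $\bar\rho_l=\langle\rho\rangle$. Set $\bar\rho_l=1$ if $Z_{l-1}=0$. Let $\tau_y=\mathbb E[Y\hat u_y]$ and $\theta_y=\mathbb E[\hat z_y\hat u_y]$. Sign symmetry and Gaussian integration by parts give

$$\operatorname{Cov}(\Xi,Y^2)=2\langle\tau^2\rangle,\qquad \operatorname{Cov}(\Xi,Y)=\sqrt{2/\pi}\,\big\langle\rho(1-\theta^2)+2\tau\theta\big\rangle.$$

By Cauchy–Schwarz,

$$\langle\tau^2\rangle\le\sqrt{V_l/2},\qquad \langle\rho(1-\theta^2)\rangle\le\sqrt{\pi V_l/2}+2V_l^{1/4}.$$

Regressing $Y$ and $\hat z_y$ on $\hat u_y$ shows that $|\rho-\tau\theta|\le\sqrt{1-\theta^2}$. Since $0\le\rho\le1$, this implies $\rho^3\le2\tau^2+2\rho(1-\theta^2)$. Therefore

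$$\bar\rho_l^{\,3}\le\langle\rho^3\rangle\le4\sqrt{V_l}+4V_l^{1/4}\le10V_l^{1/4}.\tag{4}$$

**3 - Variance forces contraction.** Still conditionally on $\mathcal F_{l-1}$, the inequality $(\sqrt R+1)^2\le4+2(R-1)$ gives

$$\mathbb E\big[(R_l-1)^2(\sqrt{R_l}+1)^2\big]\le\frac{4V_l}C+\frac{2\,\mathbb E(\Xi-1)^3}{C^2}\le\frac{140}C.$$

By Cauchy–Schwarz, $(V_l/C)^2\le(140/C)\,\mathbb E(\sqrt{R_l}-1)^2$. Since $\mathbb E(\sqrt{R_l}-1)^2=2-2\mathbb E\sqrt{R_l}$, equation (4) yields

$$\mathbb E\big[\sqrt{R_l}\mid\mathcal F_{l-1}\big]\le1-\frac{V_l^2}{280C}\le\exp\big(-c\bar\rho_l^{\,24}/C\big).\tag{5}$$

**4 - The shared direction cannot stay weak.** In a single layer, $\bar\rho_l$ can be small, because a few taps may dominate each patch. We bound the total effect by a telescoping entropy. Let $\mathbb Q=Z_L\cdot\mathbb P$, whose restriction to $\mathcal F_l$ is $Z_l\cdot\mathbb P$. Define

$$f_l(y)=\log\frac{X_l(y)}{\sqrt{e_l(y)}},\qquad F_l=\mathbb E\sum_yX_l(y)f_l(y),$$

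with $0\log0=0$. These expectations are finite because $e_l\ge\sigma^2$, and $X_l$ and $e_l$ have finite second moments.

Draw a pair $(y,j)$ with probability $a_{lj}x_{l-1}(y')/Z_{l-1}$, where $y'=\pi_{lj}y$. The pixel $y$ has law $q_l$, and $y'$ has law $x_{l-1}/Z_{l-1}$. Dropping $\sigma$ and all pairs of probability zero from (3),

$$\sqrt2\,\bar\rho_l\ge\mathbb E_{(y,j)}\bigg[\frac{X_l(y)}{x_{l-1}(y')}\,\nu_{l-1}(y')\sqrt{\frac{e_{l-1}(y')}{e_l(y)}}\bigg].$$

The logarithm of the bracket is $f_l(y)-f_{l-1}(y')-\log(\xi_{l-1}/\nu_{l-1})(y')$. Apply Jensen's inequality, multiply by $Z_{l-1}$, and take expectations. Since $\mathbb E[\xi_{l-1}\mid\mathcal F_{l-2}]=1$,

$$\mathbb E_{\mathbb Q}\log(\sqrt2\,\bar\rho_l)\ge F_l-F_{l-1}-\mathbb E\sum_yX_{l-1}(y)\,\xi_{l-1}(y)\log\frac{\xi_{l-1}(y)}{\nu_{l-1}(y)}.\tag{6}$$

*The error term.* Fix a pixel and condition on $\mathcal F_{l-2}$. The number $J$ of open gates is $\mathrm{Bin}(C,1/2)$, and $\xi=0$ when $J=0$. Given $J\ge1$, the variable $\nu$ is $\sqrt2J/C$ times an average of half-normal variables. We have $\mathbb E[(C/J)\mathbf 1\{J\ge1\}]\le\mathbb E[2C/(J+1)]\le4$, and a standard Gaussian satisfies $\mathbb E|g|^{-1/2}\le2$. Jensen's inequality then gives $\mathbb E[\nu^{-1/2}\mathbf 1\{J\ge1\}]\le4$. Hence

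$$\mathbb E[\xi\log(\xi/\nu)]\le\mathbb E\xi^2+4\,\mathbb E\big[\xi\nu^{-1/4}\mathbf 1\{J\ge1\}\big]\le6+8\sqrt6<26.$$

As $\mathbb E\sum_yX_{l-1}(y)=1$, the last expectation in (6) is at most $26$.

*The boundary terms.* Since $X_1\le1$ and $e_1\ge\sigma^2$, we have $F_1\le-\log\sigma$. The entropy of $q_L$ is at most $\log|\Omega|$, so

$$\begin{aligned}
F_L&\ge-\log|\Omega|+\tfrac12\mathbb E_{\mathbb Q}\log Z_{L-1}-\tfrac12\mathbb E_{\mathbb Q}\log\frac{\|e_L\|_1}{Z_{L-1}}\\
&\ge-\log|\Omega|-\tfrac12\log\mathbb E\|e_L\|_1.
\end{aligned}$$

The second line uses $\mathbb E[Z_{L-1}\log Z_{L-1}]\ge0$ and Jensen's inequality. Moreover, $\mathbb E\|e_L\|_1=L|\Omega|\sigma^2+\|A_0\|_1\le\sigma^2LB$. Thus $F_L-F_1\ge-2L$ whenever $L\ge\log B$.

Summing (6), we obtain for $L\ge\max(2,\log B)$

$$\mathbb E_{\mathbb Q}H\le31,\qquad\text{where } H=\frac1{L-1}\sum_{l=2}^L\log\frac1{\bar\rho_l}\ge0.\tag{7}$$

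**5 - Combining the layers.** The arithmetic–geometric mean inequality gives $\sum_{l=2}^L\bar\rho_l^{\,24}\ge(L-1)e^{-24H}$. Jensen's inequality gives

$$\mathbb E_{\mathbb Q}[\log R_l\mid\mathcal F_{l-1}]\ge-2\log\mathbb E\big[\sqrt{R_l}\mid\mathcal F_{l-1}\big]\ge0.$$

By (5), (7) and Jensen's inequality once more,

$$\log\mathbb EZ_L^2=\log\mathbb E_{\mathbb Q}Z_L\ge\mathbb E_{\mathbb Q}\log Z_L\ge\frac{c(L-1)}C\,\mathbb E_{\mathbb Q}e^{-24H}\ge\frac{cL}C.$$

Iterating (5) also gives $\mathbb E\big[\sqrt{Z_L}\exp\big(c\sum_{l\ge2}\bar\rho_l^{\,24}/C\big)\big]\le1$. For any $\Lambda>0$, it follows that

$$\mathbb E\min(Z_L,1)\le\mathbb E\big[\sqrt{Z_L}\,\mathbf 1\{H\le\Lambda\}\big]+\mathbb Q(H>\Lambda)\le\exp\Big(-\frac{cLe^{-24\Lambda}}C\Big)+\frac{31}\Lambda.$$

Taking $\Lambda=\frac1{48}\log(2+L/C)$ proves (b).

**6 - Exponential decay.** By (b), there is a universal $K_0\ge2$ such that $L\ge\max(K_0C,\log B)$ implies $\mathbb E\min(Z_L,1)\le1/8$. At such depths,

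$$\mathbb E\sqrt{Z_L}\le\big(\mathbb E\min(Z_L,1)\,\mathbb E\max(Z_L,1)\big)^{1/2}\le\tfrac12.\tag{8}$$

Now take any $L$, and let $\ell=\lceil K_0C+\log((L+1)B/\eta)\rceil$. The process $B_l=|\Omega|+\|A_l\|_1/\sigma^2$ is a submartingale with $\mathbb EB_L\le(L+1)B$. By Doob's inequality, the event $\mathcal G=\{\max_{l\le L}B_l\le e^\ell\}$ has probability at least $1-\eta$.

Split the network into blocks of $\ell$ layers. A block starting after layer $l$ is itself a network, with input $h_l$, direction $\delta_l/\|\delta_l\|$ and parameter $B_l$. So (8) applies to it conditionally whenever $B_l\le e^\ell$ and $Z_l>0$. Over the leftover layers, $\sqrt{Z_l}$ is a supermartingale. Hence $\mathbb E[\sqrt{Z_L}\,\mathbf 1_{\mathcal G}]\le2^{-\lfloor L/\ell\rfloor}$, which proves (c). ∎

**Corollary 9 (The effective width is the number of channels).** Along any sequence of these networks with $L\ge\max(2,\log B)$:

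- $\mathbb EZ_L^2=\exp(\Theta(L/C))$;
- $Z_L\to1$ in probability if and only if $L/C\to0$;
- $Z_L\to0$ in probability if and only if $L/C\to\infty$.

*Proof.* The first claim and both "if" statements follow from (a) and (b). Along a subsequence with $L/C$ bounded, $Z_L$ is bounded in $L^2$, so $Z_L$ and $Z_L\log Z_L$ are uniformly integrable. Since $\mathbb EZ_L=1$, the variable $Z_L$ cannot tend to $0$. If it tends to $1$, then $\mathbb E[Z_L\log Z_L]\to0$, and (b) forces $L/C\to0$. ∎

**Shared versus independent weights.** Take $3\times3$ kernels on an $m\times m$ image, with bounded inputs, fixed $\sigma$, and $C\gg\log m$. With shared weights, gradients collapse once $L\gg C$. With independent weights of the same variances, they are stable whenever $L\ll Cm^2$, and on arbitrarily large images the depth limit grows to $e^{\Theta(C)}$ by Lemma 3 and Theorem 5. In particular, on images of side $m=e^{cC}$, the two depth limits are $\Theta(C)$ and $e^{\Theta(C)}$.

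## 6 Conclusion

With independent weights, one diagonal entry of the neighborhood matrix decides whether the gradients of a ReLU architecture are stable at initialization. The criterion holds on every feedforward graph and reduces to the sum of reciprocal widths for dense layers. With convolutional weight sharing, the depth limit is set by the number of channels, and larger kernels cannot raise it by more than a constant factor.

Our results do not cover identity skip connections or normalization layers. Theorem 8 assumes Gaussian filters, a constant number of channels, and no pooling, striding or zero padding. For intermediate values of $\beta$, the distribution of the gradient depends on more than $\beta$, and we leave its description open.
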